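# On the Frank-Wolfe Theorem for Quasi-Convex Programmes: Effective Bounds and Polynomials with One Convex Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Obuchowska's attainment theorem for convex and quasi-convex programmes in two ways.

First, let the objective and the constraints be quasi-convex polynomials of degree at most $d$ in $n$ real or integer variables, with $h$-bit integer coefficients. We show that a finite infimum is attained at a point whose norm has logarithm at most $Dh(n+d)^{O(1)}$, where $D$ is the product of the (at most $n$) largest constraint degrees. The factor $D$ is unavoidable, but the solution can be written in a compressed form. For input known to be quasi-convex, boundedness of a feasible programme and approximate feasibility in real variables are decidable in polynomial time, and feasibility in integers is in NP. The dimension, the degree (in unary) and the number of nonlinear constraints are all part of the input.

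Second, for real variables and real data, we show that attainment persists when each polynomial is required to have only one convex level set: the zero level set for a constraint, and a level set meeting the feasible region for the objective.

**Keywords:** quasi-convex polynomials, existence of optimal solutions, solution bounds, mixed-integer programming, cone of recession

## 1. Introduction

The subject of this paper is the programme

$$\text{minimize } f_0(x) \tag{1}$$

$$\text{subject to: } x\in\mathcal R=\{x\in X\mid f_i(x)\le 0,\ i\in J=\{1,\dots,m\}\}, \tag{2}$$

where $X=\mathbb Z^p\times\mathbb R^{n-p}$. Its infimum is denoted by $f^*$. Quasi-convexity always means quasi-convexity on $\mathbb R^n$, and $0^+$ denotes the cone of recession of a set or a function [17].

For $p=0$, Frank and Wolfe [7] proved that a finite $f^*$ is attained if $f_0$ is quadratic and the constraints are linear. Attainment also holds for convex quadratic programmes [13], for convex polynomial programmes [4], and for quasi-convex polynomial programmes, where Bank and Mandel [3] admit integer variables if the data are rational. Obuchowska [15, Theorem 4.1] proved it for $p=0$ when each $f_i$ is either a quasi-convex polynomial or a faithfully convex function $f(x)=F(c+Bx)+\langle a,x\rangle+\alpha$, with $F$ finite and strictly convex, such that

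$$s\in 0^+f\ \Rightarrow\ Bs=0. \tag{3}$$

Later work has relaxed the assumptions on the objective. Martínez-Legaz, Noll and Sosa [14] treat polynomials with one nonempty convex level set on a convex region without flat asymptotes. Lee, Li and Pham [12] treat any quadratic objective under linear constraints and one convex polynomial constraint. Del Pia and Sommerfeld [6] study mixed-integer quadratic programmes.

Less is known about where an optimal solution lies. Solution bounds for convex polynomial systems, with consequences for their complexity in fixed degree, go back to Tarasov and Khachiyan [20]. For quasi-convex polynomials of degree at most $d$ with $h$-bit coefficients, Bank et al. [2] bounded the bit length of an integer solution by $(md)^{O(n)}h$. Slot, Steurer and Wiedmer [19] obtained a polynomial bound on the logarithm of the norm, and a polynomial-time approximation algorithm, for a convex polynomial of any degree over a polyhedron. With nonlinear constraints such a bound is impossible, since all feasible points may be doubly exponentially large.

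Our main result, Theorem 4.1, covers quasi-convex polynomials with integer coefficients, with any number of nonlinear constraints and integer variables. It gives an optimal solution of the form

$$x=y+2^{e_1}s_1+\dots+2^{e_k}s_k,\qquad k\le n,\quad y\in X,\quad s_j\in\mathbb Z^n,\quad e_j\in\mathbb Z_{\ge0}. \tag{4}$$

Here the $s_j$ and $e_j$ have polynomial bit length, and $\|y\|$ is at most a singly exponential multiple of $1+|f^*|$. The theorem also replaces the factor $(md)^{O(n)}$ of [2] by a product of constraint degrees, which is sharp up to a polynomial factor. The form (4) leads to polynomial-time algorithms and short certificates for feasibility even when no feasible point can be written out in polynomial space (Corollary 4.1).

The scheme of deleting constraints along directions of recession and restoring them afterwards is taken from [15]; see also [3, 16, 20]. The new ingredient is Theorem 2.1, a quantitative form of the description of the cone of recession in [3]. Its convex counterpart [19, Theorem 1.3] rests on the positive semidefiniteness of the Hessian. We use instead Minkowski's theorem on successive minima and a parity argument.

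Our second result, Theorem 4.2, returns to real data and $p=0$. It contains the theorem of [15], including the faithfully convex case, and requires only one convex level set of each polynomial.

## 2. Auxiliary results on the growth of quasi-convex polynomials

Until stated otherwise, $f_0,\dots,f_m$ are quasi-convex polynomials of degree at most $d$, with integer coefficients of absolute value at most $2^h$, where $d\ge2$ and $h\ge1$.

We call a quantity *moderate* if its absolute value is at most $2^{h(n+d)^c}$ for an absolute constant $c$. A vector or matrix is moderate if its entries are. Moderation is preserved by sums, products and powers involving polynomially many (in $n+d$) terms or factors. The letter $\Lambda$ denotes a moderate number $\ge1$ that depends only on $n,d,h$ and may increase from one occurrence to the next. Norms are Euclidean and logarithms are binary.

We use two consequences of Cramer's rule [18, Chapters 3 and 10]. Let $G$ be a moderate integer matrix with $n$ columns and any number of rows.

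* **(L1)** The kernel of $G$ has a basis of moderate integer vectors. A solvable system $Gx\le b$, with $b$ moderate and integer, has a rational solution with moderate numerators and a moderate common denominator.
* **(L2)** (Hoffman's bound) $\operatorname{dist}(x,\{s\mid Gs\le0\})\le\Lambda\max\{0,\max_i(Gx)_i\}$ for all $x$.

In the next three lemmas $g=q_1+\dots+q_d$ is a quasi-convex polynomial with $g(0)=0$, where $q_j$ is a form of order $j$. Put

$$M(x)=\max\{g(x),g(-x)\}.$$

This function is even and quasi-convex. Let $\delta(v)$ be the degree of $t\mapsto g(tv)$, with $\delta(v)=0$ for the zero polynomial, and let $V_r=\{v\mid\delta(v)\le r\}$. Part (iii) below is due to Bank and Mandel [3]. For convex polynomials, compare also [12, Section 2].

**Lemma 2.1.**

(i) *$|q_j(x)|\le c_0M(x)$ for all $j$ and $x$, where $c_0=(d+1)(2d)^d$.*

(ii) *Each $V_r$ is a linear subspace.*

(iii) *If $\delta(v)=0$, then $g(x+tv)=g(x)$ for all $x,t$. If $\delta(v)=r\ge1$, then for every $x$ the polynomial $t\mapsto g(x+tv)$ has degree $r$ and leading coefficient $q_r(v)$.*

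**Proof:** (i) The function $t\mapsto g(tx)$ is at most $M(x)$ on $[-1,1]$. It vanishes at $0$, so by quasi-convexity it is nonnegative on $[0,1]$ or on $[-1,0]$. Interpolate it at the $d+1$ equally spaced nodes of that interval. The values lie in $[0,M(x)]$, and the coefficients of each Lagrange basis polynomial are at most $(2d)^d$ in absolute value.

(ii) For $u,v\in V_r$ we have $M(t(u+v))\le\max\{M(2tu),M(2tv)\}=O(t^r)$ as $t\to\infty$. By (i), $u+v\in V_r$.

(iii) For $0<\theta<1$, quasi-convexity gives

$$g(x+tv)\le\max\Big\{g\big(\tfrac{x}{\theta}\big),\,g\big(\tfrac{tv}{1-\theta}\big)\Big\},\qquad g((1-\theta)tv)\le\max\Big\{g(x+tv),\,g\big(-\tfrac{1-\theta}{\theta}x\big)\Big\}.$$

If $\delta(v)=0$, the first inequality bounds $g(x+tv)$ from above on the whole line. A nonconstant polynomial with this property tends to $-\infty$ at both ends and is not quasi-convex.

If $r\ge1$, we may assume $q_r(v)>0$. For even $r$ this follows from $M\ge0$, and for odd $r$ we may replace $v$ by $-v$. Divide both inequalities by $t^r$, let $t\to\infty$, and then let $\theta\to0$. This gives $g(x+tv)/t^r\to q_r(v)$. □

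For Lemmas 2.2 and 2.3 we assume in addition that $g$ has moderate integer coefficients and that $V_0=\{0\}$. Let $A$ be the sum of the absolute values of the coefficients. It is moderate, since there are at most $(n+1)^d$ monomials. Choose an orthonormal basis $u_1,\dots,u_n$ such that each $V_r$ is spanned by an initial segment of it. Put $r_i=\delta(u_i)$, so that $1\le r_1\le\dots\le r_n\le d$, and

$$\omega(x)=\max_i|\langle u_i,x\rangle|^{r_i}.$$

**Lemma 2.2.** *There is a moderate $\Lambda_0\ge1$ such that, for all $x$,*

$$\omega(x)\le\Lambda_0(1+M(x)),\qquad M(x)\le\Lambda_0(1+\omega(x)). \tag{5}$$

*Moreover, there is a moderate integer vector $v$ with $\delta(v)=r_1$.*

**Proof:** Let $\lambda\ge1$, $K=\{x\mid M(x)\le\lambda\}$ and $\sigma=\sum_i1/r_i$. The set $K$ is closed, convex and symmetric. It is bounded, for otherwise it would contain a line through $0$, whose direction would lie in $V_0$ by Lemma 2.1(i).

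Since $\sum_j|q_j(u_i)|\le A$, the points $\pm\lambda^{1/r_i}u_i/A$ lie in $K$. Their convex hull $Q$ has volume $2^n\lambda^\sigma/(n!A^n)$.

By Minkowski's second theorem [9], there are linearly independent $v_1,\dots,v_n\in\mathbb Z^n$ and numbers $t_i>0$ (the reciprocals of the successive minima) such that

$$t_iv_i\in K,\qquad \operatorname{vol}K\le2^nt_1\cdots t_n .$$

Number them so that $\delta(v_1)\le\dots\le\delta(v_n)$. Then $\dim V_{\delta(v_i)}\ge i$, so $\delta(v_i)\ge r_i$. As $q_{\delta(v_i)}(v_i)$ is a nonzero integer, Lemma 2.1(i) gives $t_i^{\delta(v_i)}\le c_0\lambda$. Hence

$$t_i\le c_0\lambda^{1/\delta(v_i)}\le c_0\lambda^{1/r_i}. \tag{6}$$

It follows that $\operatorname{vol}K\le\Lambda_1\operatorname{vol}Q$, where $\Lambda_1=n!(c_0A)^n$.

Let $x\in K$. Replacing the $i$-th pair of vertices of $Q$ by $\pm x$ gives a subset of $K$ and multiplies the volume by $A|\langle u_i,x\rangle|\lambda^{-1/r_i}$. Therefore

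$$|\langle u_i,x\rangle|\le\Lambda_1\lambda^{1/r_i}\qquad(x\in K). \tag{7}$$

The choice $\lambda=1+M(x)$ yields $\omega(x)\le\Lambda_1^d(1+M(x))$. Conversely, $x$ is the average of the points $n\langle u_i,x\rangle u_i$, so quasi-convexity gives $M(x)\le An^d(1+\omega(x))$. This proves (5).

Finally, $\operatorname{vol}Q\le2^nt_1\cdots t_n$ and (6) give

$$c_0\lambda^{1/r_1}/\Lambda_1\le t_1\le c_0\lambda^{1/\delta(v_1)}.$$

Take $\lambda=(2\Lambda_1)^{d^2}$. Then $\delta(v_1)=r_1$, since otherwise $1/r_1-1/\delta(v_1)\ge1/d^2$ and the two bounds conflict. By (7), $\|v_1\|\le\sqrt n\,\Lambda_1\lambda/t_1\le\sqrt n\,\Lambda_1^2\lambda$, which is moderate. □

Lemma 2.2 controls the larger of $g(x)$ and $g(-x)$. The next lemma controls $g(x)$ alone. Let $\omega_e(x)$ and $\omega_o(x)$ be the maxima of $|\langle u_i,x\rangle|^{r_i}$ over the indices with $r_i$ even and odd, respectively. An empty maximum is $0$.

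**Lemma 2.3.** *Either all $r_i$ are even, or $r_1$ is odd and $r_2,\dots,r_n$ are even and larger than $r_1$. In both cases, $g(x)\le\beta$ with $\beta\ge0$ implies*

$$\omega_e(x)\le\Lambda\,(1+\beta+\omega_o(x)). \tag{8}$$

**Proof:** Suppose that $r=r_i$ is odd. Let $Z$ be the closed set of unit vectors $v\in V_r$ such that $g(tv)\le0$ for all $t\ge0$. If a unit vector $v\in V_r$ has $q_r(v)<0$, then $g(tv)\to-\infty$, so $v\in Z$ by quasi-convexity. Since $q_r$ is odd and not identically zero on $V_r$, the set $Z\cup(-Z)$ is dense in the unit sphere of $V_r$, and hence equals it. A vector in $Z\cap(-Z)$ would have $M(v)=0$ and lie in $V_0$. Thus the sphere is disconnected and $\dim V_r=1$, which proves the first claim.

Put $T=8dc_0\Lambda_0^2$, and suppose that

$$\omega_e(x)>2\Lambda_0T^{2d^2}(1+\beta+\omega_o(x)).$$

For $T^{-2d}\le t\le1$ we have $\omega_e(tx)\ge t^d\omega_e(x)$ and $\omega_o(tx)\le\omega_o(x)$. Hence

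$$\omega(tx)=\omega_e(tx)>2\Lambda_0(1+\beta).$$

As a function of $t>0$, $\omega_e(tx)$ is a maximum of monomials with even exponents. The exponent attaining the maximum is nondecreasing in $t$, so it changes fewer than $d$ times. It is therefore constant, say equal to $r$, in the interior of one of the intervals $[T^{-2k},T^{-2k+2}]$, $1\le k\le d$. For $y=T^{-2k+1}x$ we obtain $\omega(T^{\pm1}y)=T^{\pm r}\omega(y)\ge1$. By Lemma 2.1(i) and (5),

$$T^{\pm j}|q_j(y)|=|q_j(T^{\pm1}y)|\le2c_0\Lambda_0T^{\pm r}\omega(y).$$

Every odd $j$ differs from $r$. Taking the upper sign if $j>r$ and the lower sign if $j<r$, we get $|q_j(y)|\le2c_0\Lambda_0\omega(y)/T$. Summing over odd $j$ gives $|g(y)-g(-y)|\le\omega(y)/(2\Lambda_0)$. Consequently

$$g(y)\ge M(y)-\frac{\omega(y)}{2\Lambda_0}\ge\frac{\omega(y)}{2\Lambda_0}-1>\beta .$$

But $y$ lies on the segment $[0,x]$, on which $g\le\beta$. This contradiction proves (8). □

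We refer to the two alternatives of Lemma 2.3 as the *even case* and the *odd case*. The three lemmas combine as follows.

**Theorem 2.1.** *Let $f$ be a quasi-convex polynomial of degree at most $d$ with integer coefficients of absolute value at most $2^h$. There are moderate $a\in\mathbb Z^n$ and $B\in\mathbb Z^{n\times n}$ such that, for all $x,s\in\mathbb R^n$:*

(i) *if $Bs=0$ and $\langle a,s\rangle=0$, then $f(x+s)=f(x)$;*

(ii) *if $Bs=0$ and $\langle a,s\rangle\le-1$, then $f(x+ts)\to-\infty$ as $t\to\infty$, and $f(x+ts)\le0$ for all $t\ge\Lambda(1+\|x\|)^{\deg f}$;*

(iii) *if $f(x)\le\beta$ and $\beta\ge0$, then $\langle a,x\rangle+\Lambda^{-1}\|Bx\|^{1+1/d}\le\Lambda(1+\beta)$.*

**Proof:** For constant $f$ take $a=0$ and $B=0$. Otherwise let $g=f-f(0)$. Since $f(0)$ is moderate, it suffices to prove (iii) for $g$.

By Lemma 2.1(iii), $V_0=\{v\mid\langle\nabla g,v\rangle\equiv0\}$, which is the kernel of a moderate integer matrix. Let $E$ be a coordinate subspace complementary to $V_0$, and let $\Pi$ be the projection onto $E$ along $V_0$. By Cramer's rule, $\nu\Pi$ is a moderate integer matrix for some moderate integer $\nu\ge1$. We have $g=g\circ\Pi$, and Lemmas 2.2 and 2.3 apply to the restriction of $g$ to $E$.

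In the even case take $a=0$ and $B=\nu\Pi$. Then (i) is clear and (ii) is vacuous. Part (iii) follows from (8), because all $r_i\ge2$.

In the odd case let $r=r_1$, and let $v\in E$ be the vector of Lemma 2.2. It is parallel to $u_1$, and we choose its sign so that $q_r(v)\ge1$. Write $\Pi x=\xi(x)v+w(x)$ with $w(x)\perp v$. Put $\mu=\nu\|v\|^2$, and define

$$\langle a,x\rangle=\mu\,\xi(x),\qquad Bx=\mu\,w(x).$$

Both $a$ and $B$ are integer and moderate, and (i) is clear.

Under the hypothesis of (ii), $f(x+ts)=f(x-t\tau v)$ for some $\tau\ge1/\mu$. By Lemma 2.1(iii), the polynomial $t\mapsto f(x-tv)$ has degree $r$ and leading coefficient at most $-1$. The absolute values of its coefficients sum to at most $W=\Lambda(1+\|x\|)^{\deg f}$. Hence $f(x-tv)\le-t^{r-1}(t-W)$ for $t\ge1$, and (ii) follows. The same estimate at $x=0$ gives

$$g(tv)\ge t-\Lambda,\qquad g(-tv)\le\Lambda-t\qquad(t\ge\Lambda). \tag{9}$$

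To prove (iii), let $g(\xi v+w)\le\beta$. All even exponents are at least $r+1$, so (8) gives $\|w\|^{r+1}\le\Lambda(1+\beta+|\xi|^r)$. Taking $r$-th roots and using $r\le d$, we get

$$\|w\|^{1+1/d}\le\Lambda(1+\beta+|\xi|). \tag{10}$$

If $\xi\le0$, this implies (iii). If $\xi>0$, it remains to show that $\xi\le\Lambda(1+\beta)$.

In that case, $g$ tends to $-\infty$ along the ray from $\xi v+w$ in the direction $-v$, and this ray passes through $w$. Hence $g(w)\le\beta$. By (8) and (5), $g(-w)\le M(w)\le\Lambda(1+\beta)$. Therefore

$$g(\xi v/2)\le\max\{g(\xi v+w),\,g(-w)\}\le\Lambda(1+\beta),$$

and (9) completes the proof. □

## 3. Polynomial-time algorithm to determine boundedness and reduce the programme

Polynomials are given as lists of monomials, with coefficients in binary and exponents in unary. We denote the input length by $L\ge n$. All algorithms presuppose that the input is quasi-convex; testing this property is NP-hard [1]. Since the constants in Section 2 are absolute, an algorithm may use an explicit bound $2^{h(n+d)^c}$ for each moderate quantity.

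We first record a standard use of the ellipsoid method. The device for avoiding a vanishing gradient appears in [10].

**Lemma 3.1.** *Let quasi-convex integer polynomials $g_1,\dots,g_l$, an integer $\rho\ge1$ and a rational $\varepsilon\in(0,1)$ be given. In time polynomial in their encoding length, one can either find a rational $y$ with all $g_i(y)\le\varepsilon$, or correctly report that no $x$ with $\|x\|\le\rho$ has all $g_i(x)\le0$.*

**Proof:** Constant polynomials are checked directly and discarded. Add $\|x\|^2-\rho^2$ to the list, and let $K=\{x\mid g_i(x)\le\varepsilon/2\ \forall i\}$. Let $\Gamma\ge1$ be a common Lipschitz constant, of polynomial bit length, on the ball of radius $\rho+2$. Put $\eta=\varepsilon/(2\Gamma)$. Every point within distance $\eta$ of $K$ is an acceptable output. If the exact system is solvable, then $K$ contains a ball of radius $\eta$.

Given a weak separation oracle, the central-cut ellipsoid method [8, Theorem 3.2.1] finds in polynomial time either a point within distance $\eta$ of $K$, or an ellipsoid of volume at most $(\eta/n)^n$ containing $K$. In the second case the exact system is unsolvable.

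For the oracle, suppose that $g_i(y)>\varepsilon/2$. Let $u$ be the coordinate vector of a variable occurring in $g_i$. By Lemma 2.1(iii), $t\mapsto g_i(y+tu)$ is nonconstant. So among any $\deg g_i$ distinct values of $t$, one gives a point $y'=y+tu$ with $\nabla g_i(y')\ne0$. We take these values of polynomial bit length, below the prescribed tolerance, and so small that $g_i(y')>\varepsilon/2$. By quasi-convexity, $\langle\nabla g_i(y'),x-y'\rangle\le0$ for all $x\in K$, as required. □

**Lemma 3.2.** *A pair $(a,B)$ as in Theorem 2.1 can be computed in polynomial time.*

**Proof:** We use the notation of the proof of that theorem. Gaussian elimination gives $E$, $\Pi$ and $\nu$. It remains to decide which case occurs and, in the odd case, to find the line $\mathbb Rv$.

Let $\tau$ be a sufficiently large moderate integer. Apply Lemma 3.1 on $E$ to $g+\tau+1$, with $\rho=\tau^2$ and $\varepsilon=1/2$. In the odd case, (9) shows that the method returns a point $y$ with $g(y)\le-\tau$. Then $\|y\|^d\ge\tau/A$, while (10) gives $\|w(y)\|\le\Lambda\|y\|^{d/(d+1)}$. So $y/\|y\|_\infty$ is within $\Lambda\tau^{-1/(d(d+1))}$ of one of the vectors $\pm v/\|v\|_\infty$, where $\Lambda$ does not depend on $\tau$.

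The entries of these vectors are fractions whose denominators are at most a known moderate number $H$. We choose $\tau$ so that the error is less than $1/(2H^2)$. Continued fractions then recover the entries exactly [18, Chapter 6], and clearing denominators gives a primitive integer vector on $\mathbb Rv$.

Finally, we compute $\delta$ of the candidate by interpolation. In the even case no vector has odd $\delta$. Hence the odd case occurs exactly when the procedure produces a candidate with odd $\delta$. □

Fix such a pair $(a_i,B_i)$ for each $f_i$. For $I\subseteq J\cup\{0\}$ define

$$\mathcal R(I)=\{x\in X\mid f_i(x)\le0,\ i\in I\setminus\{0\}\},$$

$$C(I)=\{s\mid B_is=0,\ \langle a_i,s\rangle\le0,\ i\in I\},\qquad N(I)=C(I)\cap(-C(I)).$$

We call $I$ *stable* if $C(I)=N(I)$. The following is Algorithm A of [15], supplied with these data and made to record its directions.

**Algorithm A** (input: $I_0\subseteq J\cup\{0\}$)

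*Step 1.* Put $k=0$.

*Step 2.* Let $I_{k+1}$ consist of those $i\in I_k$ for which $\langle a_i,s\rangle=0$ on all of $C(I_k)$. If $I_{k+1}=I_k$, return the stable set $I_k$.

*Step 3.* Find a moderate integer vector $s_{k+1}\in C(I_k)$ with $\langle a_i,s_{k+1}\rangle\le-1$ for all $i\in I_k\setminus I_{k+1}$. If $0\in I_k\setminus I_{k+1}$, return "unbounded". Otherwise increase $k$ by one and repeat Step 2.

The vector in Step 3 exists: add one witness for each deleted index, scale, and apply (L1). Since $s_{k+1}\in N(I_{k+1})\setminus N(I_k)$, the subspaces $N(I_k)$ increase strictly, and Step 3 is executed at most $n$ times. Both steps reduce to linear programming, so the algorithm runs in polynomial time.

Put $d_i=\max\{1,\deg f_i\}$. The next lemma restores the deleted constraints.

**Lemma 3.3.** *Let $I_0\supsetneq\dots\supsetneq I_k$ be successive sets of Algorithm A. Put $\Delta_j=\max\{d_i\mid i\in I_{j-1}\setminus I_j\}$ and $\Delta=\Delta_1\cdots\Delta_k$. For every $y\in X$ there are exponents $e_j$ such that the point $x\in X$ given by (4) satisfies*

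$$f_i(x)=f_i(y)\quad(i\in I_k),\qquad f_i(x)\le0\quad(i\in I_0\setminus I_k),$$

*and $\|x\|$ and all $2^{e_j}$ are at most $(\Lambda(1+\|y\|))^\Delta$. For rational $y$, the $e_j$ are computable in polynomial time.*

**Proof:** Choose an integer $\kappa$ such that $2^\kappa$ is moderate and bounds all $\|s_j\|$ and the constant in Theorem 2.1(ii). Put $x_k=y$ and $b_k=\lceil\log(1+\|y\|)\rceil$. For $j=k,\dots,1$ define

$$e_j=\kappa+\Delta_jb_j,\qquad x_{j-1}=x_j+2^{e_j}s_j,\qquad b_{j-1}=e_j+\kappa+1 .$$

By induction, $1+\|x_j\|\le2^{b_j}$. By Theorem 2.1(i) and (ii), passing from $x_j$ to $x_{j-1}$ preserves $f_i$ for $i\in I_j$ and makes $f_i$ nonpositive for $i\in I_{j-1}\setminus I_j$. Thus $x=x_0$ has the required function values.

The recurrence $b_{j-1}=\Delta_jb_j+2\kappa+1$ gives $e_j\le b_0\le\Delta(b_k+n(2\kappa+1))$, which is the stated bound. Only this recurrence is needed to compute the $e_j$, and $\Delta\le d^n$. □

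For a stable set, the bound does not depend on how many nonlinear constraints it contains.

**Lemma 3.4.** *Let $I$ be stable and $\beta\ge0$, and let $x\in X$ satisfy $f_i(x)\le\beta$ for all $i\in I$. Then there is $y\in x+(N(I)\cap\mathbb Z^n)$ with $\|y\|\le\Lambda(1+\beta)$. In particular, $y\in X$ and $f_i(y)=f_i(x)$ for all $i\in I$.*

**Proof:** Let $z$ be the orthogonal projection of $x$ onto $N(I)^\perp$. By stability, $\rho:=\|z\|=\operatorname{dist}(x,C(I))$. For $i\in I$ we have $|\langle a_i,x\rangle|=|\langle a_i,z\rangle|\le\Lambda\rho$, so Theorem 2.1(iii) gives

$$\langle a_i,x\rangle\le\Lambda(1+\beta),\qquad\|B_ix\|^{1+1/d}\le\Lambda(1+\beta+\rho).$$

By (L2), $\rho\le\Lambda_2(1+\beta+\rho^{d/(d+1)})$ for a moderate $\Lambda_2$. Hence $\rho\le2\Lambda_2(1+\beta)$ or $\rho\le(2\Lambda_2)^{d+1}$.

By (L1) we can write $x-z=\sum_j\theta_jw_j$, where the $w_j$ form a moderate integer basis of $N(I)$. The point $y=x-\sum_j\lfloor\theta_j\rfloor w_j$ has norm at most $\rho+\sum_j\|w_j\|$. The last assertion follows from Theorem 2.1(i). □

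**Theorem 3.1.** *Let $f_0,\dots,f_m$ be as in Section 2, and let $\mathcal R\ne\emptyset$. Algorithm A, started from $J\cup\{0\}$, returns "unbounded" if and only if $f^*=-\infty$. Otherwise it returns a stable set $I\ni0$ with $f_0(\mathcal R(I))=f_0(\mathcal R)$, and $f^*\ge-\Lambda$.*

**Proof:** As long as $0\in I_k$, Lemma 3.3 and the inclusion $\mathcal R\subseteq\mathcal R(I_k)$ give $f_0(\mathcal R(I_k))=f_0(\mathcal R)$.

Suppose that $0\in I_k\setminus I_{k+1}$, and take $x\in\mathcal R$. By Theorem 2.1, $x+ts_{k+1}\in\mathcal R(I_k)$ for all large integers $t$, and $f_0(x+ts_{k+1})\to-\infty$. Hence $f^*=-\infty$.

If instead a stable set $I\ni0$ is returned, apply Lemma 3.4 with $\beta=0$. Every nonpositive value of $f_0$ on $\mathcal R(I)$ is taken at a moderate point, so $f^*\ge-\Lambda$. □

## 4. Extensions of the Frank-Wolfe type theorem

Let $D$ be the product of the $\min\{m,n\}$ largest numbers among $d_1,\dots,d_m$. If $l$ constraints are nonlinear, then $D\le d^{\min\{l,n\}}$.

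**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $f_0,\dots,f_m$ be quasi-convex polynomials of degree at most $d$, with integer coefficients of absolute value at most $2^h$, where $d\ge2$ and $h\ge1$. Let $0\le p\le n$, and put $\Lambda_*=2^{h(n+d)^c}$.*

*If $\mathcal R\neq\emptyset$ and $f_0$ is bounded from below on $\mathcal R$, then $-\Lambda_*\le f^*\le\Lambda_*^D$. Moreover, the infimum is attained at a point $x$ of the form (4) with $f_0(y)=f^*$ and*

$$\|y\|\le\Lambda_*(1+|f^*|),\qquad\|s_j\|\le\Lambda_*,\qquad e_j\le D\log\Lambda_*,\qquad\|x\|\le\Lambda_*^D .$$

**Proof:** By Theorem 3.1, Algorithm A started from $J\cup\{0\}$ returns a stable set $I\ni0$, and $f^*$ is the infimum of $f_0$ on $\mathcal R(I)$. Run the algorithm again from $I\setminus\{0\}$, obtaining a stable set $I'$. Let $\Delta$ and $\Delta'$ be the products of Lemma 3.3 for the two runs.

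The subspace $N(\cdot)$ increases strictly at each execution of Step 3, and it does not decrease when the index $0$ is removed. So the two runs together execute Step 3 at most $n$ times. The executions delete disjoint nonempty subsets of $J$. Hence

$$\Delta\Delta'\le D. \tag{11}$$

The set $\mathcal R(I')$ contains $\mathcal R$, so by Lemma 3.4 it contains a moderate point. Lemma 3.3 turns this into a point $\bar x\in\mathcal R(I)$ with $\|\bar x\|\le\Lambda^{\Delta'}$. After increasing $\Lambda$, we have $\beta:=|f_0(\bar x)|\le\Lambda^{\Delta'}$.

By Lemma 3.4, every value of $f_0$ on $\mathcal R(I)$ not exceeding $\beta$ is taken on the compact set $\{y\in\mathcal R(I)\mid\|y\|\le\Lambda(1+\beta)\}$. So $f^*$ is attained on $\mathcal R(I)$, and $-\Lambda\le f^*\le\Lambda^{\Delta'}$.

Apply Lemma 3.4 to a minimizer, with $|f^*|$ in place of $\beta$. This gives a minimizer $y\in\mathcal R(I)$ with $\|y\|\le\Lambda(1+|f^*|)$. Finally, apply Lemma 3.3 to $y$ and the first run. The resulting point $x$ lies in $\mathcal R$, has the form (4), and satisfies $f_0(x)=f^*$. Both $\|x\|$ and the numbers $2^{e_j}$ are at most $\Lambda^{\Delta\Delta'}$, and (11) completes the proof. □

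**Remark 1.** The exponent $D$ cannot be improved by more than a polynomial factor. For even $d_1,\dots,d_{n-1}$, consider the familiar chain of constraints

$$2-x_1\le0,\qquad x_i^{d_i}-x_{i+1}\le0\quad(1\le i<n).$$

Here $h=1$ and $D=d_1\cdots d_{n-1}$, and every feasible point has $x_n\ge2^D$. The objective $x_1$ has $f^*=2$, which shows that the terms $2^{e_j}s_j$ are needed. The objective $x_n$ has $f^*=2^D$, which shows that the factor $1+|f^*|$ is needed.

Such examples do not obstruct efficient computation, as the next corollary shows. We claim no novelty for its special case of convex polynomials of fixed degree; compare [20].

**Corollary 4.1.** *For quasi-convex polynomials with integer coefficients, with $n$, $m$ and the degrees all part of the input, the following hold.*

(i) *If $\mathcal R\ne\emptyset$, then for any $p$ one can decide in polynomial time whether $f^*$ is finite.*

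(ii) *Let $p=0$, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in $L$ and the length of $\varepsilon$, one can either correctly report that $\mathcal R=\emptyset$, or output, in the form (4), a point with $f_i(x)\le\varepsilon$ for all $i\in J$.*

(iii) *If $p=0$ and $f^*$ is finite, such a point satisfying also $f_0(x)\le f^*+\varepsilon$ can be found in time polynomial in $L$, the length of $\varepsilon$, and $\log(2+|f^*|)$.*

(iv) *For $p=n$, deciding whether $\mathcal R\ne\emptyset$ is in NP, under the promise of quasi-convexity.*

**Proof:** Part (i) follows from Lemma 3.2 and Theorem 3.1.

Run Algorithm A from $J$, obtaining a stable set $I$. By Lemmas 3.3 and 3.4, $\mathcal R$ is nonempty if and only if $\mathcal R(I)$ contains a point of norm at most $\Lambda$. For $p=n$ this point is a certificate of polynomial length, which proves (iv). For $p=0$, apply Lemma 3.1 to the constraints in $I$ with $\rho=\Lambda$, and apply Lemma 3.3 to the output. This proves (ii).

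For (iii), apply (ii) with tolerance $\varepsilon/2$ after adding the constraint $f_0\le\gamma$, with the denominator of $\gamma$ cleared. A point is returned whenever $\gamma\ge f^*$. Try $\gamma=1,2,4,\dots$ until a point is returned. Then bisect between this value and $-\Lambda_*-1$. Throughout, the lower endpoint is less than $f^*$, and a point has been returned for the upper endpoint. When the endpoints differ by at most $\varepsilon/2$, that point is as required. □

The reduction also extends [6, Theorem 1.4], which concerns a bounded quadratic objective and convex quadratic constraints, to arbitrary degrees.

**Corollary 4.2.** *Let the constraints be as in Theorem 4.1, with $\mathcal R\neq\emptyset$. Every real polynomial $P$ that is bounded from above and from below on $\mathcal R$ attains its infimum there.*

**Proof:** Run Algorithm A from $J$, ending with a stable set $I$. If $x\in\mathcal R(I_j)$, then $x+ts_j\in\mathcal R(I_{j-1})$ for all large integers $t$. If $P$ is bounded on $\mathcal R(I_{j-1})$, the polynomial $t\mapsto P(x+ts_j)$ is therefore constant. By induction, $P(\mathcal R(I))=P(\mathcal R)$.

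For the same reason, $P$ is invariant on $\mathcal R(I)$ under translations by $N(I)\cap\mathbb Z^n$. By Lemma 3.4, $P(\mathcal R)$ is the image of a compact set. □

We now drop the assumptions of Section 2 and ask how much convexity is needed for attainment alone.

**Lemma 4.1.** *Let $f$ be a real polynomial, or a faithfully convex function satisfying (3). Suppose that $C=\{x\mid f(x)\le0\}$ is nonempty and convex. If $s\in0^+C$ and $-s\notin0^+C$, then for every $x\in\mathbb R^n$ we have $x+ts\in C$ for all large $t$.*

**Proof:** In the faithfully convex case $0^+C=0^+f$, so (3) gives $f(x+ts)=f(x)+t\langle a,s\rangle$. The hypotheses force $\langle a,s\rangle<0$, and the claim follows.

Let $f$ be a polynomial. Since $-s\notin0^+C$, the closed convex set $C$ contains no ray with direction $-s$. So for every $x$,

$$f(x+ts)>0\quad\text{for all sufficiently negative }t. \tag{12}$$

The set $C$ has an interior point. Otherwise $f\ge0$ everywhere, so $f$ would vanish on a ray with direction $s$, hence on the whole line, contrary to (12).

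Write $f(x+ts)=\varphi(x)t^r+(\text{lower powers of }t)$, where $\varphi$ is a nonzero polynomial. By (12), $(-1)^r\varphi\ge0$ on $\mathbb R^n$. Choose $x^0\in C$ with $\varphi(x^0)\ne0$. Since $s\in0^+C$, we have $\varphi(x^0)<0$. Thus $r$ is odd and $\varphi\le0$ everywhere.

It follows that the convex set $C+\mathbb Rs$ contains the dense set $\{\varphi\ne0\}$, and therefore equals $\mathbb R^n$. So every line with direction $s$ meets $C$, and it remains in $C$ from then on. □

The alternative in Lemma 4.1 is related to Klee's sets without asymptotes [11] and to the horizon directions of Bertsekas and Tseng [5], and the deletion argument below is of a known type. The new point is that a single convex level set of a polynomial forces this alternative.

**Theorem 4.2.** *Let $p=0$, and let $\gamma$ be a number such that $f_0(x)\le\gamma$ for some $x\in\mathcal R$. Suppose that each function $f$ among $f_0-\gamma,f_1,\dots,f_m$ is either faithfully convex and satisfies (3), or is a real polynomial for which $\{x\in\mathbb R^n\mid f(x)\le0\}$ is convex. If $f_0$ is bounded from below on $\mathcal R$, then its infimum is attained.*

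**Proof:** Let $C_0=\{f_0\le\gamma\}$, let $C_i=\{f_i\le0\}$ for $i\in J$, and put $S(I)=\bigcap_{i\in I}C_i$. The set $Y=f_0(S(J\cup\{0\}))$ is nonempty and bounded, and it suffices to show that it is compact. Choose a minimal index set $I\ni0$ with $f_0(S(I))=Y$.

Let $s\in0^+S(I)=\bigcap_{i\in I}0^+C_i$ and $x\in S(I)$. The function $t\mapsto f_0(x+ts)$ is a polynomial; in the faithfully convex case it is affine by (3). It is bounded for $t\ge0$, so it is constant on the whole line. In particular, the set $I'=\{i\in I\mid -s\in0^+C_i\}$ contains $0$.

If $z\in S(I')$, Lemma 4.1 gives $z+ts\in S(I)$ for large $t$, and then $f_0(z)=f_0(z+ts)\in Y$. By minimality, $I'=I$.

Thus $0^+S(I)$ is a subspace $N$, and on $S(I)$ the function $f_0$ is constant along $N$. The closed convex set $S(I)\cap N^\perp$ has no nonzero direction of recession, so it is compact. Its image under $f_0$ is $Y$. □

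Theorem 4.1 of [15] is the special case in which all level sets of the polynomials are convex. Taking for $f_0$ the squared distance to an affine subspace shows that the regions in Theorem 4.2 have no flat asymptotes. By [14, Theorem 1], a polynomial objective that is bounded below on such a region therefore attains its infimum as soon as some set $\{x\in\mathcal R\mid f_0(x)\le\gamma\}$ is nonempty and convex.

**Remark 2.** The polynomial $1-(1+x_1^2)(x_2-x_1^2)$ is an admissible constraint in Theorem 4.2, because it defines the epigraph of the convex function $x_1^2+(1+x_1^2)^{-1}$. It is not quasi-convex, by Lemma 2.1(iii). The quadratic $x_2-x_1^2$ has the unattained infimum $0$ on this set, so the theorem of [12] does not extend to such constraints.

Nor is it enough in Theorem 4.2 that $\mathcal R$ alone be convex. The function $x_1$ has no minimum on $\{x\mid x_1\ge0,\ x_1x_2\ge1\}$.

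**Remark 3.** Theorem 4.1 fails under the weaker hypothesis of Theorem 4.2. The single quartic constraint

$$(x_1-2)^2+\sum_{i<n}(x_{i+1}-x_i^2)^2\le0$$

defines one point, whose last coordinate is $2^{2^{n-1}}$, although $D=4$.

With integer variables even attainment is lost. Each of the constraints $x_1^3\le2x_2^3$, $\;2x_2^3\le(x_1+x_3)^3$ and $x_2\ge1$ defines a half-space. For integer $x_1,x_2$, the objective $x_3$ has infimum $0$, which is not attained because $2^{1/3}$ is irrational.
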